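# Signaling Adversaries in Partially Observable Wasserstein Robust Control: Exact Affine Solution and Its Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic control against an adversary that chooses each disturbance distribution from the controller's own measurements and pays a Wasserstein or Gelbrich penalty. The initial state is known, the sensor noise is Gaussian, and the nominal covariances are nonsingular. The adversary does not see the disturbances it generates, but it can shape their distribution so that the next measurement reveals them. Under the Gelbrich penalty, we show that this makes it as strong against every affine policy as an adversary that sees the state. The best affine policy therefore solves one semidefinite program (SDP). If the sensor covariance, state matrix and terminal weight are nonsingular, every affine policy with nonzero feedback and finite Gelbrich-penalized cost is strictly beaten by a nonlinear policy. In a scalar two-stage family with Gaussian nominal distributions, affine policies lose an unbounded factor under both penalties. Conversely, for Gaussian nominal distributions and a penalty parameter above an $H_\infty$ threshold, the SDP policy is optimal among all policies if one sensor is noise-free. For small sensor noise of size $\sigma$, it is within $O(\sigma^{2p/n}\log(1/\sigma))$ of optimal, where $n$ is the state dimension and $p$ is the rank of the output matrix. The exponent $2p/n$ is sharp for the Wasserstein penalty.

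## I. Introduction

A controller with noisy measurements needs a disturbance model both to estimate the state and to act on the estimate. Distributionally robust control replaces that model by a game against an adversary who chooses the disturbance distribution. For linear-quadratic (LQ) problems, a central question is whether affine policies remain optimal in this game.

The known answers are mostly positive. With full state observation and a Wasserstein penalty, the optimal policy is affine [3]. With output feedback and Gaussian nominal noise, affine policies are optimal against independent or orthogonal noise in stagewise ambiguity sets [4]–[6], and against a single Wasserstein ball for the whole trajectory [7]. A similar result holds for filtering in an adapted Wasserstein ball with restricted conditional moments [8]. These output-feedback proofs relax the adversary to its first two moments and then realize the worst moments by a Gaussian distribution. An exception is [9], where one unknown law is shared by all stages and a cubic policy beats every affine one in a fully observed example.

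Hakobyan and Yang [1], [2] posed a game that these results do not cover. Their adversary reacts at every stage, and it sees exactly what the controller sees. They replace the Wasserstein constraint by a penalty, replace the penalty by the moment-based Gelbrich distance, and derive an affine controller from a Riccati equation and a Kalman filter. Their recursion evaluates the state estimate under the distributions that the adversary actually plays, which are not part of the controller's information. We therefore do not use that recursion, and we analyze their minimax problems as posed.

Our starting point is that this adversary has a nonclassical information pattern. It would like to react to past disturbances, but it chooses only their distributions and never sees the realizations. It thus gains from choosing distributions that can be *decoded* from later outputs. Gaussian distributions are poor for this purpose, so the usual moment argument fails.

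We work out the consequences for a known initial state and nonsingular nominal covariances. For the Gelbrich penalty, we compute the worst-case cost of every affine policy and reduce the affine design problem to an SDP. When the sensor covariance, state matrix and terminal weight are nonsingular, we then show that every affine policy with nonzero feedback and finite cost can be strictly improved, in any dimension and over any horizon (Section III). For Gaussian nominal distributions and a feasible SDP, we prove that affine optimality returns when one sensor is noise-free, and we bound the gap for small sensor noise (Section IV). Finally, two-stage examples show that the Wasserstein problem contains Witsenhausen's counterexample and that the exponent in our bound is sharp. They also show that both the affine restriction and the Gelbrich approximation can lose an unbounded factor with Gaussian nominal distributions (Section V).

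Several tools come from the literature on signaling between cooperating controllers. Quantization is behind Witsenhausen's example [10] and its unbounded gaps [11], [12], and Wu and Verdú [13] gave that problem its optimal transport form. Bismut [14] observed that a noise-free real signal can carry extra information at negligible cost. We also use rare large pulses, as in flash signaling [15], and subtractive dither [16].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=x^\top Sx$. The pseudoinverse of $X$ is $X^+$, and $x_{0:t}=(x_0,\dots,x_t)$. A signal without a time index is stacked over all stages. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the horizon and the other fixed data, but not on a parameter that is sent to a limit.

### B. Problem Setup

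For $T\ge2$ and $t=0,\dots,T-1$, let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$
Here $x_t\in\mathbb R^n$, the initial state $x_0$ is known, and $p:=\operatorname{rank}C\ge1$. Each $v_t\sim\mathcal N(0,M)$, with $M\succeq0$, is independent of the past.

Both players observe $I_t=(y_{0:t},u_{0:t-1})$. A control policy $\pi\in\Pi$ consists of Borel maps $u_t=\pi_t(I_t)$. An adversary $\gamma\in\Gamma$ consists of Borel kernels $\mathbb P_t=\gamma_t(I_t)$, and $w_t$ has law $\mathbb P_t$ conditionally on the past. With $Q,Q_f\succeq0$ and $R\succ0$, the cost is
$$J(\pi,\gamma)=\mathbb E\Big[\|x_T\|_{Q_f}^2+\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big]. \tag{2}$$

As a benchmark we use the class $\Gamma^+\supseteq\Gamma$ of *informed* adversaries, whose kernels may depend on $(w_{0:t-1},v_{0:t})$. Such an adversary sees the states as well as the outputs. In lower bounds we may give the adversary a private random seed, because for fixed $\pi$ a supremum is at least an average.

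### C. Wasserstein and Gelbrich Penalties

The nominal distribution $\mathbb Q_t$ has mean $\hat w_t$ and covariance $\hat\Sigma_t\succ0$. The squared Wasserstein distance $W_2(\mathbb P,\mathbb Q)^2$ is the minimum of $\mathbb E\|w-\zeta\|^2$ over couplings of $w\sim\mathbb P$ and $\zeta\sim\mathbb Q$. The original problem of [1] is
$$\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_\theta}J(\pi,\gamma), \tag{3}$$
where the subscript $\theta>0$ imposes $W_2(\mathbb P_t,\mathbb Q_t)\le\theta$ at every stage and history.

If $\mathbb P_t$ has mean $\bar w_t$ and covariance $\Sigma_t$, the Gelbrich distance is defined by
$$\mathrm G(\mathbb P_t,\mathbb Q_t)^2=\|\bar w_t-\hat w_t\|^2+\operatorname{Tr}\big[\Sigma_t+\hat\Sigma_t-2(\hat\Sigma_t^{1/2}\Sigma_t\hat\Sigma_t^{1/2})^{1/2}\big]. \tag{4}$$
One has $\mathrm G\le W_2$, with equality for two Gaussian distributions [17]. For $\lambda>0$, the two penalized costs of [1] are
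$$J_W=J-\lambda\,\mathbb E\sum_tW_2(\mathbb P_t,\mathbb Q_t)^2,\qquad J_G=J-\lambda\,\mathbb E\sum_t\mathrm G(\mathbb P_t,\mathbb Q_t)^2. \tag{5}$$
Suprema range over adversaries with $\mathbb E\|w\|^2<\infty$, so the penalties are finite. Let $J_W^*$ and $J_G^*$ be the values of $\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}$ for these costs. Then $J_W^*\le J_G^*$.

## III. Exact Affine Solution and Its Suboptimality

### A. The Informed Benchmark

This subsection is preparatory. It uses a completion of squares of the kind familiar from mixed $H_2/H_\infty$ analysis [19] and from [3].

Subtracting from $y$ the response to $x_0$ and $u$ gives the purified output
$$\eta=\mathcal Ow+v,$$
where $\mathcal O_{ts}=CA^{t-1-s}$ for $s<t$ and $\mathcal O_{ts}=0$ otherwise. Under any control policy, $I_t$ and $\eta_{0:t}$ determine each other [18]. We therefore regard the policies in $\Pi$ and $\Gamma$ as causal functions of $\eta$. The law of $(w,v)$ then depends only on $\gamma$. The affine policies are $u=K\eta+k$ with $K$ block lower triangular.

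Stacking $Q^{1/2}x_t$, $Q_f^{1/2}x_T$ and $R^{1/2}u_t$ gives $J=\mathbb E\|z\|^2$, where $z=Z_uu+Z_ww+z_0$. Factor $M=LL^\top$ with $L$ of full column rank, and write
$$v_t=L\nu_t,\qquad w_t=\zeta_t+d_t,\qquad \zeta_t=\hat w_t+\hat\Sigma_t^{1/2}\omega_t,$$
$$\xi=(1,\nu_0,\omega_0,\dots,\nu_{T-1},\omega_{T-1}).$$
For an affine policy,
$$z=F\xi+Hd,\qquad H=Z_uK\mathcal O+Z_w, \tag{6}$$
with $F$ affine in $(K,k)$. If $K_t$ and $H_t$ denote block columns, the block columns of $F$ multiplying $\nu_t$ and $\omega_t$ are $Z_uK_tL$ and $H_t\hat\Sigma_t^{1/2}$.

Call a matrix $D$ *causal* if $(D\xi)_t$ involves only the entries of $\xi$ up to $\omega_t$. Call it *anticausal* if $(D\xi)_t$ involves only later entries. Define
$$\psi(\pi,D)=\|F+HD\|_F^2-\lambda\|D\|_F^2,\qquad\Psi(\pi)=\sup_{D\text{ causal}}\psi(\pi,D). \tag{7}$$
For causal $D$, let $\Theta_t$ be $\hat\Sigma_t^{1/2}$ plus the $(t,\omega_t)$ block of $D$, and let $D^-$ be $D$ with these blocks set to zero. Then $d=D\xi$ means
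$$w_t=\hat w_t+(D^-\xi)_t+\Theta_t\omega_t.$$
Finally, put $\Lambda=\lambda I-H^\top H$, $H_{\ge t}=[H_t\cdots H_{T-1}]$ and $\Lambda_{\ge t}=\lambda I-H_{\ge t}^\top H_{\ge t}$.

**Lemma 1.** *We have $\Psi(\pi)<\infty$ if and only if $\Lambda\succ0$. In that case (7) has a unique maximizer $D_\pi$. If $f$ is a block column of $F$ at stage $t$, the corresponding column of $D_\pi$, in rows $t,\dots,T-1$, is*
$$\Lambda_{\ge t}^{-1}H_{\ge t}^\top f. \tag{8}$$
*Its matrices $\Theta_t$ are invertible, with $\|\Theta_t^{-1}\|\le\|\hat\Sigma_t^{-1/2}\|$. Moreover, there are an anticausal $N$ and a symmetric $Y$ with $\operatorname{Tr}Y=\Psi(\pi)$ such that, for all $\xi$ and $d$,*
$$\|F\xi+Hd\|^2-\lambda\|d\|^2=\xi^\top Y\xi+2d^\top N\xi-\|d-D_\pi\xi\|_\Lambda^2. \tag{9}$$

The proof is in Appendix A. The next lemma applies (9) to an arbitrary adversary.

**Lemma 2.** *Let $\pi$ be affine with $\Lambda\succ0$, and let $\gamma\in\Gamma^+$. The vectors $\omega_t$ can be chosen so that each of $\nu_0,\omega_0,\nu_1,\dots$ has zero mean and identity covariance conditionally on the past, and*
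$$J_G(\pi,\gamma)=\Psi(\pi)-\mathbb E\|d-D_\pi\xi\|_\Lambda^2. \tag{10}$$

*Proof.* Let $X_t=\hat\Sigma_t^{-1/2}(\hat\Sigma_t^{1/2}\Sigma_t\hat\Sigma_t^{1/2})^{1/2}$, so that $X_tX_t^\top=\Sigma_t$. With a fresh standard Gaussian vector $\omega_t'$, set
$$\omega_t=X_t^+(w_t-\bar w_t)+(I-X_t^+X_t)\omega_t'.$$
This vector has the required conditional moments, and $w_t-\bar w_t=X_t\omega_t$. The conditional mean of $\|d_t\|^2$ is therefore
$$\|\bar w_t-\hat w_t\|^2+\|X_t-\hat\Sigma_t^{1/2}\|_F^2=\mathrm G(\mathbb P_t,\mathbb Q_t)^2.$$
Also $\mathbb E\xi\xi^\top=I$, and $d_t$ is uncorrelated with the entries of $\xi$ after $\omega_t$. Taking expectations in (9) gives (10). ∎

**Assumption 1.** Some block lower triangular $K$ satisfies $\|Z_uK\mathcal O+Z_w\|^2<\lambda$.

This is a finite-horizon $H_\infty$ condition, and it does not involve $M$.

**Proposition 1.** *Under Assumption 1, $\Psi$ attains its minimum $J^\circ$ at an affine policy $\pi^\circ$. This policy also minimizes $\psi(\cdot,D_{\pi^\circ})$, and it is obtained from the SDP*
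$$J^\circ=\min_{K,k,Y,N}\ \operatorname{Tr}Y\quad\text{s.t.}\quad\begin{bmatrix}Y&N^\top&F^\top\\N&\lambda I&H^\top\\F&H&I\end{bmatrix}\succeq0, \tag{11}$$
*where $K$ is block lower triangular and $N$ is anticausal.*

*Proof.* The matrix $F$ ranges over an affine space and determines $H$. As a function of $F$, $\Psi$ is lower semicontinuous and at least $\|F\|_F^2$, so a minimizer exists.

On the open set where $\Lambda\succ0$, the matrix $D_\pi$ depends smoothly on $\pi$. By the envelope theorem, the convex function $\psi(\cdot,D_{\pi^\circ})$ has zero gradient at $\pi^\circ$.

By a Schur complement, the constraint in (11) says that the left side of (9) is at most $\xi^\top Y\xi+2d^\top N\xi$ for all $\xi$ and $d$. Substituting $d=D\xi$ and taking traces gives $\operatorname{Tr}Y\ge\Psi(\pi)$. Lemma 1 supplies a feasible pair with equality. ∎

### B. Solution via a Decoding Adversary

An adversary in $\Gamma$ cannot play $d=D\xi$ directly, since it does not see $\xi$. It can try to reconstruct $\xi$ as follows.

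Fix a causal $D$ with invertible $\Theta_t$. Take independent random vectors $\epsilon_t$, independent of $v$, and Borel decoders $\operatorname{dec}_t$. Starting from $\hat\nu_0=L^+\eta_0$, the adversary maintains an estimate $\hat\xi$ through
$$\begin{aligned}
m_t&=\hat w_t+(D^-\hat\xi)_t,\qquad w_t=m_t+\epsilon_t,\\
r_{t+1}&=\eta_{t+1}-Cm_t-\textstyle\sum_{s<t}CA^{t-s}(m_s+\hat\epsilon_s),\\
\hat\epsilon_t&=\operatorname{dec}_t(r_{t+1}),\qquad\hat\omega_t=\Theta_t^{-1}\hat\epsilon_t,\qquad\hat\nu_{t+1}=L^+(r_{t+1}-C\hat\epsilon_t).
\end{aligned} \tag{12}$$
Since $m_t$ is a function of $\eta_{0:t}$, this adversary belongs to $\Gamma$. If all earlier decisions are correct, the decoder receives $r_{t+1}=C\epsilon_t+v_{t+1}$. In every case,
$$r_{t+1}-C\hat\epsilon_t=v_{t+1}+\sum_{s\le t}CA^{t-s}(\epsilon_s-\hat\epsilon_s).$$
Let $\tilde\xi$ have the entries $1$, $\nu_t$ and $\tilde\omega_t=\Theta_t^{-1}\epsilon_t$, and put $e=D^-(\hat\xi-\tilde\xi)$. Then
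$$\begin{aligned}
w_t&=\hat w_t+\hat\Sigma_t^{1/2}\tilde\omega_t+(D\tilde\xi)_t+e_t,\\
\|e\|&\le c\|D\|_F\big(\|L^+\|+\max_t\|\Theta_t^{-1}\|\big)\sum_{t\le T-2}\|\hat\epsilon_t-\epsilon_t\|.
\end{aligned} \tag{13}$$

The Gelbrich penalty sees only two moments. The adversary can therefore put all of its variance into rare pulses that stand out from any sensor noise.

**Theorem 1.** *For every $M\succeq0$ and every affine policy $\pi$,*
$$\sup_{\gamma\in\Gamma}J_G(\pi,\gamma)=\sup_{\gamma\in\Gamma^+}J_G(\pi,\gamma)=\Psi(\pi).$$
*Hence, under Assumption 1, the SDP (11) solves the Gelbrich problem exactly over affine policies. If Assumption 1 fails, every affine policy has infinite worst-case cost.*

*Proof.* Lemmas 1 and 2 give the upper bound. For the lower bound, fix a causal $D$ with invertible $\Theta_t$. Such matrices are dense among causal matrices.

Since $C\Theta_t\ne0$, there is an orthonormal basis $o_{t,1},\dots,o_{t,n}$ in which some row of $C\Theta_t$ has distinct positive coordinates. The points $0$ and $\pm C\Theta_to_{t,i}$ are then distinct. For $r^2\ge n$, let $\tilde\omega_t$ take each value $\pm ro_{t,i}$ with probability $1/(2r^2)$, and let it be zero otherwise. Then $\mathbb E\tilde\xi\tilde\xi^\top=I$.

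Use (12) with $\epsilon_t=\Theta_t\tilde\omega_t$ and nearest-neighbor decoding. A first error requires $\max_t\|v_t\|\ge cr$, and every error has size $O(r)$. Gaussian tail bounds and (13) give $\mathbb E\|e\|^2\to0$ as $r\to\infty$.

The vector $\hat w_t+\hat\Sigma_t^{1/2}\tilde\omega_t$ is independent of $\eta_{0:t}$ and has the nominal moments. With $d=D\tilde\xi+e$, the inequality $\mathrm G\le W_2$ gives $\mathrm G(\mathbb P_t,\mathbb Q_t)^2\le\mathbb E[\|d_t\|^2\mid\eta_{0:t}]$. Thus
$$J_G(\pi,\gamma)\ge\mathbb E\big[\|F\tilde\xi+Hd\|^2-\lambda\|d\|^2\big]\longrightarrow\psi(\pi,D).$$
Taking the supremum over $D$ completes the proof. ∎

### C. Strict Suboptimality of Affine Feedback

When all sensors are noisy, pulses turn out to be necessary for the adversary. This follows from an elementary bound on estimation errors.

**Lemma 3.** *Let $X$ be square integrable with independent copy $X'$. Let $Y=OX+V$, where $O$ is a matrix and $V$ is an independent standard Gaussian vector. Then*
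$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2\ge\tfrac12\,\mathbb E\big[\|X-X'\|^2e^{-\|O(X-X')\|^2/4}\big].$$

*Proof.* Let $\varphi_x$ be the density of $Y$ given $X=x$, and let $\varphi$ be its marginal density. Writing the posterior variance with two posterior samples shows that the left side equals
$$\tfrac12\,\mathbb E\Big[\|X-X'\|^2\int\frac{\varphi_X\varphi_{X'}}{\varphi}\Big].$$
By Cauchy–Schwarz, the integral is at least $(\int\sqrt{\varphi_X\varphi_{X'}})^2=e^{-\|O(X-X')\|^2/4}$. ∎

**Theorem 2.** *Suppose that $M$, $A$ and $Q_f$ are nonsingular. Let $\pi$ be any affine policy with $K\ne0$ and finite worst-case Gelbrich cost. Then there is a bounded causal function $\phi$ of $\eta$ such that, for all sufficiently small $\alpha>0$,*
$$\sup_{\gamma\in\Gamma}J_G(\pi+\alpha\phi,\gamma)<\sup_{\gamma\in\Gamma}J_G(\pi,\gamma).$$

The proof is in Appendix B. It shows that, with high probability, every nearly optimal adversary adds almost no fresh randomness before the last stage. The controller is then usually reacting to sensor noise, and it gains by lowering its gain on small signals.

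Under the hypotheses of Theorem 2 and Assumption 1, an affine policy can thus be optimal only if it is open loop. If also $\lambda\le\|Z_w\|^2$, open-loop policies have infinite cost, and no affine policy is optimal. The Kalman filter implementation in [1] is affine, so Theorems 1 and 2 cover it under their stated hypotheses.

## IV. Performance Guarantee

### A. Guaranteed Cost

Lemma 2 and the argument of [1, Prop. 1] give a certificate for the original problem (3). Under Assumption 1, for any nominal distributions with the given moments,
$$\sup_{\gamma\in\Gamma_\theta^+}J(\pi^\circ,\gamma)\le J^\circ+\lambda T\theta^2.$$
Indeed, $J_G(\pi^\circ,\gamma)\le J^\circ$, and each squared Gelbrich distance is at most $\theta^2$.

### B. Optimality Gap with Accurate Sensors

Say that the system has a *noise-free sensor* if $Ma=0$ and $C^\top a\ne0$ for some vector $a$. A single scalar measurement suffices, regardless of $n$.

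**Theorem 3.** *Suppose that Assumption 1 holds and that the nominal distributions are Gaussian.*

*(i) If the system has a noise-free sensor, then $J_W^*=J_G^*=J^\circ$, and $\pi^\circ$ is optimal in $\Pi$ for both penalties.*

*(ii) Let $M=\sigma^2M_0$ with $M_0\succ0$, and let $J^\circ$ be the value of (11) for this $M$. For all sufficiently small $\sigma>0$,*
$$J^\circ-c\,\sigma^{2p/n}\log(1/\sigma)\le J_W^*\le J_G^*\le J^\circ. \tag{14}$$

The worst-case cost of $\pi^\circ$ is at most $J^\circ$ under either penalty, so (14) bounds its optimality gap among all policies. The statements about $J_G$ also hold for non-Gaussian nominal distributions, since $J_G$ depends only on their moments.

The proof is in Appendix C. The adversary quantizes Gaussian disturbances onto a fine grid with a secret shift. It knows the shift and can decode the disturbances. To the controller, they look like Gaussian vectors plus small independent noise.

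The same device applies to the constrained problem (3).

**Theorem 4.** *If the system has a noise-free sensor, then for all nominal distributions with finite second moments, including empirical ones, and all $\theta>0$,*
$$\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_\theta}J(\pi,\gamma)=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_\theta^+}J(\pi,\gamma).$$

The proof is in Appendix D. In this case, hiding the state from the adversary gains the controller nothing.

## V. Two-Stage Examples

Throughout this section,
$$T=2,\quad x_0=0,\quad A=Q_f=I,\quad Q=0,\quad\mathbb Q_t=\mathcal N(0,s_0^2I),\quad\lambda>1.$$
For $w\sim\mathbb P$, let $\operatorname{mmse}(\mathbb P)=\mathbb E\|w-\mathbb E[w\mid Cw+v_1]\|^2$.

Fix $\mathbb P_0=\mathbb P$ and put $a=x_1+Bu_1$. Under either penalty, the best last move of an adversary in $\Gamma$ is Gaussian, with mean $\mathbb E[a\mid\eta]/(\lambda-1)$ and covariance $(\lambda s_0/(\lambda-1))^2I$. The expected terminal cost minus the last penalty is then
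$$\frac{\lambda}{\lambda-1}\big(\mathbb E\|a\|^2+ns_0^2\big)-\frac{\operatorname{mmse}(\mathbb P)}{\lambda-1}. \tag{15}$$
For an informed adversary, the last term is absent.

### A. Witsenhausen's Problem and Sharpness of the Exponent

**Proposition 2.** *Let $B=0$, $\lambda>2$ and $s_1=s_0(\lambda-1)/(\lambda-2)$. Then*
$$J^\circ-J_W^*=\frac1{\lambda-1}\inf_{\mathbb P}\Big\{\lambda(\lambda-2)\,W_2\big(\mathbb P,\mathcal N(0,s_1^2I)\big)^2+\operatorname{mmse}(\mathbb P)\Big\}. \tag{16}$$
*If $M=\sigma^2M_0$ with $M_0\succ0$, this quantity is at least $c\,\sigma^{2p/n}$ for $\sigma\le1$.*

*Proof.* The control $u=0$ is optimal, and dependence of $\mathbb P_0$ on $\eta_0=v_0$ only randomizes the adversary's choice. Subtract the first penalty from (15) and use
$$\frac{\lambda\|w\|^2}{\lambda-1}-\lambda\|w-\zeta\|^2=\frac{\lambda\|\zeta\|^2}{\lambda-2}-\frac{\lambda(\lambda-2)}{\lambda-1}\Big\|w-\frac{s_1}{s_0}\zeta\Big\|^2.$$
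It follows that $J_W^*$ is a constant minus the right side of (16). For an informed adversary the mmse term is absent, and under either penalty the remaining distance can be made zero. By Theorem 1, the constant is $J^\circ$.

For the lower bound, it suffices to consider $\mathbb P$ for which the expression in braces is at most one. Then $\mathbb E\|w\|^2\le c$. Couple $w$ optimally with $\zeta'\sim\mathcal N(0,s_1^2I)$. Data processing and the capacity bound for a rank-$p$ Gaussian channel show that the mutual information between $\zeta'$ and $\eta_1$ satisfies $\mathcal I\le\frac p2\log(1+c/\sigma^2)$. The Gaussian distortion-rate bound [20] now gives
$$2W_2^2+2\operatorname{mmse}(\mathbb P)\ge\mathbb E\|\zeta'-\mathbb E[w\mid\eta_1]\|^2\ge ns_1^2e^{-2\mathcal I/n}\ge c\,\sigma^{2p/n}.\qquad∎$$

Thus the exponent in (14) is sharp for $J_W^*$ for every $1\le p\le n$. For $n=C=M=1$, the infimum in (16) is the optimal cost of Witsenhausen's problem with control weight $\lambda(\lambda-2)$ and initial variance $s_1^2$ [13]. Both parameters range over $(0,\infty)$. Computing $J_W^*$ therefore includes computing the optimal cost of every instance of that problem.

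### B. Unbounded Gaps

**Theorem 5.** *Let $n=B=C=s_0=1$, $\lambda=2$, $M=\sigma^2$ and $R=\sigma^{1/11}$. Assumption 1 holds, and for all sufficiently large $\sigma$:*

*(i) A dead-zone policy has worst-case cost at most $7$ under the Wasserstein penalty.*

*(ii) Every affine policy has worst-case cost at least $\sigma^{1/12}$ under that penalty.*

*(iii) Under the Gelbrich penalty, $\frac12\sigma^{1/11}\le J_G^*\le5\sigma^{0.68}$, whereas $J^\circ\ge\sigma^{0.69}$.*

*(iv) Some affine policy has $J_W\le9$ against every $\gamma\in\Gamma$ that uses only Gaussian distributions.*

The proof is in Appendix E, and the exponents are not optimized. Affine policies thus lose an unbounded factor under both penalties. The ratio $J_G^*/J_W^*$ is also unbounded, although the nominal distributions are Gaussian. By (ii) and (iv), testing a controller only against Gaussian distributions can underestimate its worst-case cost by an unbounded factor.

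## VI. Conclusions and Future Work

An adversary that shares the controller's measurements can use the plant as a channel to its own later decisions. For a known initial state, this gives the exact solution of the Gelbrich problem over affine policies. It also separates two regimes. With a noise-free sensor and Assumption 1, an affine policy is optimal for that problem. With nonsingular $M$, $A$ and $Q_f$, every affine feedback policy of finite cost can be strictly improved.

We have not identified the optimal nonlinear policy, and Theorem 2 concerns only the Gelbrich penalty. Other open points are random initial states, a version of (14) with controlled dependence on the horizon, and whether its logarithm is necessary.

## Appendix: Proofs

### A. Proof of Lemma 1

We have
$$\psi(\pi,D)=\|F\|_F^2+2\operatorname{Tr}[D^\top H^\top F]-\operatorname{Tr}[D^\top\Lambda D].$$
Suppose that $\Lambda\not\succ0$. Then $H^\top Hb=\mu b$ for some $b\ne0$ and $\mu\ge\lambda$. Let $b_t$ be the first nonzero block of $b$. Let $D$ have $\omega_t$-column $\alpha bb_t^\top$ and be zero elsewhere. This matrix is causal, and
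$$\psi(\pi,D)\ge2\alpha\mu\,b_t^\top\hat\Sigma_t^{1/2}b_t\longrightarrow\infty\quad\text{as }\alpha\to\infty.$$

If $\Lambda\succ0$, the objective is strictly concave and separates over columns. This gives (8), with the constant column assigned to stage $0$. For $f=H_t\hat\Sigma_t^{1/2}$, formula (8) yields $\Theta_t=S_t\hat\Sigma_t^{1/2}$, where $S_t$ is the leading diagonal block of $\lambda\Lambda_{\ge t}^{-1}$. Since $S_t\succeq I$, the bound on $\Theta_t^{-1}$ follows.

Stationarity says that $N=H^\top F-\Lambda D_\pi$ is anticausal. Expanding both sides verifies (9) with $Y=F^\top F+D_\pi^\top\Lambda D_\pi$. Finally, $\operatorname{Tr}[D_\pi^\top N]=0$ gives $\operatorname{Tr}Y=\Psi(\pi)$. ∎

### B. Proof of Theorem 2

By Theorem 1, the worst-case cost of $\pi$ is $\Psi(\pi)$, and $\Lambda\succ0$. Put $D=D_\pi$. For $\gamma\in\Gamma$, take $\xi$ from Lemma 2 and define
$$e=d-D\xi,\qquad\Delta(\gamma)=\Psi(\pi)-J_G(\pi,\gamma)=\mathbb E\|e\|_\Lambda^2.$$
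Limits in Steps 1–3 are taken along an arbitrary sequence in $\Gamma$ with $\Delta\to0$. Then $e\to0$ in $L^2$. Let $\epsilon_t=w_t-\bar w_t$. Subtracting conditional means in
$$w_t=\hat w_t+(D^-\xi)_t+\Theta_t\omega_t+e_t \tag{17}$$
shows that $\epsilon_t-\Theta_t\omega_t\to0$ in $L^2$. In particular, $\mathbb E\|\epsilon_t\|^2$ stays bounded.

*Step 1: the adversary must learn $x_{T-1}$.* The payoff is quadratic in $\bar w_{T-1}$, and $\lambda I-Q_f=\Lambda_{\ge T-1}\succ0$. An informed adversary would choose the mean
$$m^*=(\lambda I-Q_f)^{-1}\big[Q_f(Ax_{T-1}+Bu_{T-1})+\lambda\hat w_{T-1}\big].$$
Translating $\mathbb P_{T-1}$ to this mean raises the payoff by $\mathbb E\|\bar w_{T-1}-m^*\|_{\lambda I-Q_f}^2$. By Lemma 2, the increase is at most $\Delta$. Both $\bar w_{T-1}$ and $u_{T-1}$ are functions of $\eta$, and $Q_fA$ is invertible. Hence
$$\mathbb E\|x_{T-1}-\mathbb E[x_{T-1}\mid\eta]\|^2\to0. \tag{18}$$

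*Step 2: learning requires pulses.* Fix $t\le T-2$. Realize each $w_s$ as a Borel function of $\eta_{0:s}$ and an independent uniform variable $\upsilon_s$. Let $\mathcal G$ be generated by $v_{0:t}$ and $(\upsilon_s)_{s\ne t}$, and put
$$Y_s=CA^{s-1-t}\epsilon_t+v_s,\qquad t<s\le T-1.$$
The variables $\eta_{0:t}$, $w_{0:t-1}$ and $\bar w_t$ are $\mathcal G$-measurable. For $s>t$,
$$\eta_s=Y_s+CA^{s-1-t}\bar w_t+\sum_{j<s,\ j\ne t}CA^{s-1-j}w_j.$$
By induction, $\eta$ and all $w_s$ with $s\ne t$ are determined by $(\mathcal G,Y)$. So is $x_{T-1}-A^{T-2-t}\epsilon_t$. Since $A$ is invertible, (18) implies
$$\mathbb E\|\epsilon_t-\mathbb E[\epsilon_t\mid\mathcal G,Y]\|^2\to0.$$

Given $\mathcal G$, the vector $\epsilon_t$ is centered and independent of $(v_s)_{s>t}$, whose covariance is nonsingular. Let $\epsilon_t'$ be a conditionally independent copy and put $\delta=\epsilon_t-\epsilon_t'$. Lemma 3, applied conditionally, gives $\mathbb E[\|\delta\|^2e^{-c\|\delta\|^2}]\to0$. For every $b>0$,
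$$\mathbb E\|\epsilon_t\|\le\mathbb E\|\delta\|\le\Big(e^{cb^2}\,\mathbb E\big[\|\delta\|^2e^{-c\|\delta\|^2}\big]\Big)^{1/2}+\frac{\mathbb E\|\delta\|^2}{b}.$$
Pass to the limit and then let $b\to\infty$. This gives $\mathbb E\|\epsilon_t\|\to0$, and therefore $\mathbb E\|\omega_t\|\to0$ for every $t\le T-2$.

*Step 3: a descent direction.* Substituting (17) into $\eta=\mathcal Ow+v$ gives
$$\eta=\bar\eta+\mathcal L\nu+(\text{a linear function of }\omega_{0:T-2}\text{ and }e).$$
The coefficients do not depend on $\gamma$. The matrix $\mathcal L$ is block lower triangular with invertible diagonal blocks $L$. Hence $\check\nu=\mathcal L^{-1}(\eta-\bar\eta)$ is a fixed causal function of $\eta$, and Step 2 gives $\mathbb E\|\check\nu-\nu\|\to0$.

Choose $s$ with $K_s\ne0$. Let $\chi$ clip each coordinate to $[-1,1]$, and define
$$\phi(\eta)=-K_sL\,\chi(\check\nu_s).$$
This function is bounded. It is causal because $K_s$ vanishes in the rows before $s$. We have $Z_u\phi=-f\chi(\check\nu_s)$, where $f=Z_uK_sL$ is the $\nu_s$-column of $F$. Since $R\succ0$, $f\ne0$.

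Let $h(\gamma)=\mathbb E[z^\top Z_u\phi]$, where $z=(F+HD)\xi+He$ is generated by $\pi$. Since $\chi$ is bounded and Lipschitz, $\chi(\check\nu_s)-\chi(\nu_s)\to0$ in $L^2$.

The centered vector $\chi(\nu_s)$ is independent of the entries of $\xi$ before $\nu_s$, and the later entries are conditionally centered. Also $\mathbb E[\nu_s\chi(\nu_s)^\top]=\kappa I$ for an absolute constant $\kappa>0$. By (8),
$$h(\gamma)\longrightarrow-\kappa\operatorname{Tr}\big[f^\top(I+H_{\ge s}\Lambda_{\ge s}^{-1}H_{\ge s}^\top)f\big]<0.$$
The sequence was arbitrary, so there are $\Delta_0,h_0>0$ such that $h(\gamma)\le-h_0$ whenever $\Delta(\gamma)\le\Delta_0$.

*Step 4: uniform improvement.* For every $\gamma\in\Gamma$, boundedness of $\phi$ gives $|h(\gamma)|\le c(1+\Delta(\gamma))$ and
$$J_G(\pi+\alpha\phi,\gamma)-\Psi(\pi)\le-\Delta(\gamma)+2\alpha h(\gamma)+c\alpha^2.$$
If $\Delta\le\Delta_0$, the right side is at most $-2\alpha h_0+c\alpha^2$. If $\Delta>\Delta_0$ and $2\alpha c<1$, it is at most $-(1-2\alpha c)\Delta_0+2\alpha c+c\alpha^2$. Both bounds are independent of $\gamma$ and negative for small $\alpha>0$. ∎

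### C. Proof of Theorem 3

Theorem 1 gives $J_W^*\le J_G^*\le J^\circ$, so it remains to bound $J_W^*$ from below.

*Step 1: a Gaussian reference process.* Let $D=D_{\pi^\circ}$, and let all $\nu_t$ and $\omega_t$ be independent standard Gaussian vectors. Put
$$w^\circ=\zeta+D\xi,\qquad\eta^\circ=\mathcal Ow^\circ+v,\qquad u^\circ=\pi^\circ(\eta^\circ),$$
and let $z^\circ$ be the resulting value of $z$. Then $J^\circ=\mathbb E\|z^\circ\|^2-\lambda\|D\|_F^2$.

Let $g=2Z_u^\top z^\circ$. Since $\pi^\circ$ minimizes $\psi(\cdot,D)$, each $g_t$ is centered and uncorrelated with $\eta^\circ_{0:t}$. By Gaussianity, it is independent of $\eta^\circ_{0:t}$.

Fix an affine $\pi_0$ satisfying Assumption 1. Then
$$0\le J^\circ\le\psi(\pi_0,D)\le\Psi(\pi_0).$$
The function $\psi(\pi_0,\cdot)$ is strongly concave, with a modulus independent of $\sigma$ and with bounded coefficients for $\sigma\le1$. Hence $\|D\|_F$, $\mathbb E\|z^\circ\|^2$ and $\mathbb E\|g\|^2$ are bounded uniformly in $\sigma\le1$. So is $\|\Theta_t^{-1}\|$, by Lemma 1.

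*Step 2: dithered quantization.* Let $\mathsf q:\mathbb R^n\to\mathbb R^n$ be a Borel map such that $\mathsf q(x)-x$ is periodic with respect to a lattice and has norm at most $c\delta$. Let the seed consist of independent vectors $b_t$, uniform on a period cell. Put $\mu=\mathbb E[\mathsf q(b_t)-b_t]$ and use (12) with
$$\epsilon_t=\mathsf q(\Theta_t\omega_t+b_t)-b_t-\mu=:\Theta_t\omega_t+U_t.$$
By periodicity, $U$ is centered and independent of $\xi$, and $\|U\|\le c\delta$. By (13),
$$w=w^\circ+\mathcal SU+e$$
for a matrix $\mathcal S$ with $\|\mathcal S\|\le c$.

Suppose that all decoders, which may use the seed, are correct on an event $\mathcal E$ determined by $\xi$. Suppose also that $\delta\le1$ and $\|e\|_{L^2}\le1$. Expectations below include the seed.

The vector $\zeta_t$ has law $\mathbb Q_t$ and is independent of $\eta_{0:t}$ and the seed. It therefore provides a coupling, and
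$$\mathbb E\sum_tW_2(\mathbb P_t,\mathbb Q_t)^2\le\mathbb E\|D\xi+\mathcal SU+e\|^2\le\|D\|_F^2+c\big(\delta^2+\|e\|_{L^2}\big). \tag{19}$$

Now take any $\pi\in\Pi$. Put $\tilde u=\pi(\eta^\circ+\mathcal O\mathcal SU)-u^\circ$, and let $\varrho>0$ be the smallest eigenvalue of $R$. On $\mathcal E$ we have $e=0$, so
$$\|z\|^2\ge\|z^\circ\|^2+2z^{\circ\top}Z_w\mathcal SU+\sum_t\big(g_t^\top\tilde u_t+\varrho\|\tilde u_t\|^2\big).$$
The second term has zero expectation on $\mathcal E$.

The vector $\tilde u_t$ is measurable with respect to the $\sigma$-algebra $\mathcal G_t$ generated by $(\eta^\circ_{0:t},U)$, and $g_t$ is independent of $\mathcal G_t$. With $q_t=\Pr(\mathcal E^c\mid\mathcal G_t)$, conditional Cauchy–Schwarz gives
$$\|\mathbb E[g_t1_{\mathcal E}\mid\mathcal G_t]\|^2\le q_t(1-q_t)\,\mathbb E\|g_t\|^2.$$
Minimizing over $\tilde u_t$ yields
$$\mathbb E\big[1_{\mathcal E}(g_t^\top\tilde u_t+\varrho\|\tilde u_t\|^2)\mid\mathcal G_t\big]\ge-\frac{q_t\,\mathbb E\|g_t\|^2}{4\varrho}.$$
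Also $\mathbb E[\|z^\circ\|^21_{\mathcal E^c}]\le c\Pr(\mathcal E^c)^{1/2}$, because $z^\circ$ is Gaussian. Combining these bounds with (19) gives
$$J_W^*\ge J^\circ-c\big(\delta^2+\|e\|_{L^2}+\Pr(\mathcal E^c)^{1/2}\big). \tag{20}$$

*Step 3: a noise-free sensor.* Choose an orthogonal matrix $O$ such that the entries of $a^\top CO$ are linearly independent over the rationals. Then $a^\top C$ is injective on the lattice $\delta O\mathbb Z^n$. Let $\mathsf q$ round to this lattice. Since $a^\top v_{t+1}=0$, the scalar $a^\top r_{t+1}$ and the seed determine $\epsilon_t$. Thus $e=0$ and $\Pr(\mathcal E)=1$. Letting $\delta\to0$ in (20) proves (i).

*Step 4: small sensor noise.* Use orthonormal coordinates $x=(x',x'')$, with $x'\in\mathbb R^p$ in the row space of $C$. For a large constant $c_1$, set
$$\bar r=c_1\sqrt{\log(1/\sigma)},\qquad h=\sigma\bar r,\qquad N_1=\lceil5^n\sigma^{p/n-1}\rceil,$$
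$$\delta=N_1h,\qquad N_2=\lceil2\bar r/\delta\rceil+2.$$
Then $N_2\le5\sigma^{-p/n}$, so $N_2^{n-p}\le N_1^p$. Choose an injection
$$\iota:\{0,\dots,N_2-1\}^{n-p}\to\{0,\dots,N_1-1\}^p$$
and define, with coordinatewise floors,
$$\mathsf q(x',x'')=\Big(\delta\lfloor x'/\delta\rfloor+h\,\iota\big(\lfloor x''/\delta\rfloor\bmod N_2\big),\ \delta\lfloor x''/\delta\rfloor\Big).$$
The error $\mathsf q(x)-x$ is $N_2\delta\mathbb Z^n$-periodic, and its coordinates are at most $\delta$ in absolute value. Let
$$\mathcal E=\{\|\Theta_t\omega_t\|\le\bar r\text{ and }\|C^+v_t\|<h/2\text{ for all }t\}.$$
For $c_1$ large enough, $\Pr(\mathcal E^c)\le\sigma^{16}$.

On $\mathcal E$, decoding succeeds by induction over $t$. Rounding the first $p$ coordinates of $C^+r_{t+1}+b_t+\mu$ to $h\mathbb Z^p$ recovers the first part of the quantized vector. Dividing by $h$ and reducing modulo $N_1$ gives the value of $\iota$, and hence the remaining floors modulo $N_2$. Given $b_t$, each of these floors lies among at most $N_2$ known consecutive integers, so it is determined.

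Let the decoder return zero if this procedure fails or gives a vector of norm above $\bar r+2\sqrt n\,\delta$. This does not happen on $\mathcal E$. Since $\|L^+\|\le c/\sigma$, (13) gives
$$\|e\|\le c\,\sigma^{-1}(\bar r+\|\xi\|)1_{\mathcal E^c}.$$
Hence $\|e\|_{L^2}\le c\sigma^3\bar r\le c\sigma^2$. Finally, $\delta^2\le c\,\sigma^{2p/n}\log(1/\sigma)$. Substitution in (20) proves (ii). ∎

### D. Proof of Theorem 4

Denote the two values by $V(\theta)\le V^+(\theta)$. Fix $\alpha\in(0,1)$ and put $\theta'=\theta\sqrt{1-\alpha}$. Take the quantizer $\mathsf q$ from Step 3 of Appendix C, fine enough that $\|\mathsf q(x)-x\|\le\theta-\theta'$. Its dithered error is centered.

Given $\gamma^+\in\Gamma^+_{\theta'}$, we build a randomized adversary in $\Gamma_\theta$ that keeps a virtual history $(w'_{0:t-1},v_{0:t})$. With dither $b_t$, it plays the law of
$$\mathsf q(X+b_t)-b_t,\qquad X\sim\gamma_t^+(w'_{0:t-1},v_{0:t}).$$
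By the triangle inequality, this law is within $\theta$ of $\mathbb Q_t$. From $\eta_{t+1}$ the adversary recovers $w_t$ exactly, and then $v_{t+1}$. It uses its seed to draw $w_t'$ from the conditional law of $X$ given the quantized value $w_t$.

Conditionally on the past, $(w_t',w_t)$ has the same law as $(X,\mathsf q(X+b_t)-b_t)$. By induction, $(w',v)$ has the law generated by $\gamma^+$, and $w=w'+U$. Here $U$ is centered, is independent of $(w',v)$, and has a law that does not depend on $\gamma^+$.

Let $\pi$ have finite worst-case cost over $\Gamma_\theta$. Define a causal policy by
$$\pi_t'(\eta_{0:t})=\mathbb E_U\,\pi_t\big((\eta+\mathcal OU)_{0:t}\big),$$
with value zero where the expectation is undefined. Under $\gamma^+$ that exception has probability zero, since $\pi$ has finite cost against the adversary just constructed. Jensen's inequality over $U$ gives
$$J(\pi',\gamma^+)\le\sup_{\gamma\in\Gamma_\theta}J(\pi,\gamma).$$
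Because $\pi'$ does not depend on $\gamma^+$, we obtain $V^+(\theta')\le V(\theta)$.

Finally, take any $\gamma\in\Gamma_\theta^+$. By convexity of $W_2^2$, the kernels $(1-\alpha)\gamma_t+\alpha\mathbb Q_t$ define an adversary in $\Gamma_{\theta'}^+$. Its path law dominates $(1-\alpha)^T$ times that of $\gamma$. The cost is nonnegative, so $V^+(\theta')\ge(1-\alpha)^TV^+(\theta)$. Let $\alpha\to0$. ∎

### E. Proof of Theorem 5

The policy $u_0=0$, $u_1=-k\eta_1$ has $\Lambda\succ0$ whenever $0<k<4/(R+2)$, so Assumption 1 holds.

Let $w=w_0\sim\mathbb P$ have standard deviation $s$, and put $u=u_0+u_1$ and $\ell=\log\sigma$. By (15), the payoff after the adversary's best last move is
$$\mathbb E\big[4wu+2u^2+R(u_0^2+u_1^2)\big]+4\,\mathrm{cor}(\mathbb P)-\operatorname{mmse}(\mathbb P). \tag{21}$$
For the Gelbrich penalty, $\mathrm{cor}(\mathbb P)=s$. For the Wasserstein penalty, $\mathrm{cor}(\mathbb P)$ is the maximum of $\mathbb E[w\zeta]$ over couplings with $\zeta\sim\mathcal N(0,1)$. For policies that ignore $\eta_0$, conditioning on $\eta_0$ shows that it suffices to bound (21) for each fixed $\mathbb P$.

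*Dead-zone policies.* Put $\rho=R+2$ and $S(y)=\operatorname{sgn}(y)(|y|-\tau)_+$. Take $u_0=0$ and $u_1=-kS(\eta_1)$, with $\tau\ge\sigma$ and $0<k\le1/\rho$. We claim that
$$\mathbb E[4wu+\rho u^2\mid w]\le\beta-k|w|(|w|-\tau)_+,\qquad\beta=\rho k^2\sigma^2e^{-(\tau/\sigma-1)^2/2}. \tag{22}$$
By symmetry, fix $w\ge0$, and write $S=S(\eta_1)$. The Gaussian likelihood ratio gives
$$\mathbb ES=\mathbb E\big[|S|\tanh(w|\eta_1|/\sigma^2)\big]\ge0.$$
We also use $\mathbb E(|v_1|-b)_+^2\le\sigma^2e^{-b^2/(2\sigma^2)}$ for $b\ge0$.

If $w\le\sigma$, then $|S|\le(|v_1|+\sigma-\tau)_+$, and (22) follows. If $w>\sigma$, then $\mathbb ES\ge\frac34\mathbb E|S|$, because $\tanh1>\frac34$. Moreover, $|S|\le w+(|v_1|-\tau)_+$ implies $S^2\le2w|S|+(|v_1|-\tau)_+^2$. The left side of (22) is therefore at most $\beta-kw\,\mathbb E|S|$. Jensen's inequality gives $\mathbb E|S|\ge(w-\tau)_+$, which proves the claim.

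Let $w'$ be an independent copy of $w$ and put $\delta=w-w'$. If $|\delta|\ge4\tau$, then $\max(|w|,|w'|)\ge|\delta|/2\ge2\tau$. Averaging (22) over the two copies and using Lemma 3 shows that (21) is at most
$$\beta+4\,\mathrm{cor}(\mathbb P)-\mathbb E\,q(\delta),\qquad q(\delta)=\frac{\delta^2}2e^{-\delta^2/(4\sigma^2)}+\frac{k\delta^2}{16}1_{\{|\delta|\ge4\tau\}}. \tag{23}$$
We have $q(\delta)\ge\delta^2/3$ for $|\delta|\le\sigma$. For all $\delta$,
$$q(\delta)\ge\kappa\delta^2,\qquad\kappa=\min\{k/16,\ \tfrac12e^{-4\tau^2/\sigma^2}\}.$$

*Upper bound for the Wasserstein penalty.* Two independent optimal couplings give $4\,\mathrm{cor}(\mathbb P)=2\mathbb E[\delta g]$, where $g=\zeta-\zeta'\sim\mathcal N(0,2)$. Treating $|\delta|\le\sigma$ and $|\delta|>\sigma$ separately, we get
$$2\delta g-q(\delta)\le3g^2+\kappa^{-1}g^21_{\{|g|>\kappa\sigma/2\}}.$$
Choose $k=16\ell/\sigma$ and $\tau^2=\sigma^2\ell/5$. For large $\sigma$ we have $\kappa=\ell/\sigma$, so the last term has expectation $O(\sigma e^{-\ell^2/16})=o(1)$. Also $\beta=\sigma^{1/11-1/10+o(1)}=o(1)$. Thus (23) is at most $6+o(1)$, uniformly in $\mathbb P$. This proves (i).

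*Upper bound for the Gelbrich penalty.* Here (23) is at most $\beta+4s-2\kappa s^2\le\beta+2/\kappa$. Choose $k=16\sigma^{-0.68}$ and $\tau^2=0.17\sigma^2\ell$. Then $2/\kappa=4\sigma^{0.68}$ and
$$\beta=\sigma^{1/11+0.64-0.085+o(1)}=o(\sigma^{0.68}).$$
Hence $J_G^*\le5\sigma^{0.68}$ for large $\sigma$.

*Lower bounds.* Put $\rho'=2+R/2$. For every policy, the integrand in (21) is at least $4wu+\rho'u^2\ge-4w^2/\rho'$. The pulse distributions in the proof of Theorem 1 can have any prescribed variance $s^2$ and arbitrarily small mmse. Therefore
$$J_G^*\ge\max_s\big(4s-4s^2/\rho'\big)=\rho'\ge\tfrac12\sigma^{1/11}.$$

For an affine policy, $u$ equals $-k\eta_1$ plus an affine function of $\eta_0$, for some real $k$. For centered $\mathbb P$, the payoff (21) is at least
$$-4ks^2+\rho'k^2\sigma^2+4\,\mathrm{cor}(\mathbb P)-\operatorname{mmse}(\mathbb P). \tag{24}$$
Under the Gelbrich penalty, pulses make the supremum of (24) infinite if $k\le0$. If $k>0$, the supremum is at least
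$$1/k+\rho'k^2\sigma^2\ge(\rho'\sigma^2)^{1/3}.$$
Since $23/33>0.69$, this completes (iii).

Under the Wasserstein penalty, put $a=3\sigma\sqrt\ell$. If $k\le1/(2a)$, let $\mathbb P$ be uniform on $\{\pm a\}$. Then $\mathrm{cor}(\mathbb P)=a\sqrt{2/\pi}\ge3a/4$, and sign decoding gives $\operatorname{mmse}(\mathbb P)\le2a^2e^{-9\ell/2}\le1$ for large $\sigma$. Hence (24) is at least $a-1$. If $k>1/(2a)$, the point mass at zero gives at least $\rho'/(36\ell)$. Both bounds exceed $\sigma^{1/12}$ for large $\sigma$, which proves (ii).

*Gaussian adversaries.* Take $u_0=0$ and $u_1=-3\eta_1/\sigma^2$. For Gaussian $\mathbb P$ and large $\sigma$, (21) is at most
$$\frac{9\rho}{\sigma^2}+4s-\frac{9s^2}{\sigma^2}-\frac{s^2\sigma^2}{s^2+\sigma^2}.$$
The first term is at most one. For $s\le\sigma$, the remaining terms sum to at most $4s-s^2/2\le8$. For $s>\sigma$, they sum to at most $4\sigma^2/9-\sigma^2/2<0$. This proves (iv). ∎
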